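# SPECTRAL COLLAPSE IN A QUADRATIC GAN DISCRIMINATOR AND ITS PREVENTION BY PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In experiments, GAN discriminators trained with spectral normalization (SN) can lose most of their singular values, and a low-degree polynomial preconditioning layer (PC-layer) prevents this. We prove both phenomena for a discriminator with one trained $m\times d$ layer ($m<d$) and quadratic activation. It is trained by small-step stochastic gradient ascent on the Wasserstein loss, against a fixed generator that matches the second moments of the data. The samples are bounded and satisfy a fourth-moment condition. Under SN, almost surely all but $O(1)$ normalized singular values tend to zero, where the $O(1)$ depends only on the moment condition. With any strictly concave preconditioning polynomial and $d\gtrsim m\log m$, the condition number instead stays bounded in probability, by a dimension-free constant. For spherical data, SN converges to rank one, and we find the exact decay exponent of every singular value. On the same data, a cubic PC-layer with $d\gtrsim m\log m$ drives the condition number of the raw weights to $1$.

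## 1 INTRODUCTION

Spectral normalization (Miyato et al., 2018) is a standard way to stabilize GAN discriminators. One argument for it is that it constrains only the largest singular value, and so should not favor weights of low rank. Yet Liu et al. (2019) and Fang, Schwing & Sun (2021) observed runs in which most normalized singular values approach zero and sample quality deteriorates. Fang et al. proposed the PC-layer, which applies a fixed odd polynomial $g$ to the normalized weight, and found that it removes the collapse.

Their convergence theorem assumes that the weights stay well-conditioned. It therefore leaves two questions open. Why does SN make the weights ill-conditioned? And why can a polynomial of low degree prevent this?

The second question has no answer in terms of a fixed matrix. A cubic with slope about $1.5$ at zero improves the condition number of a given matrix by a factor of at most about $1.5$. In Table 1 of Fang et al., however, the cubic PC-layer lowers the average modified condition number on STL-10 from $53.37$ to $4.36$. Most of this gain must come from a change in the training trajectory.

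We answer both questions for a quadratic discriminator, in the regime where the generator is good enough that the discriminator's gradient is sampling noise. This noise acts multiplicatively on the weights. Under SN it makes all singular values grow at the same leading rate, and their mutual repulsion then drives them apart. A PC-layer makes small singular values grow faster than large ones, and this restoring force acts at every step.

**Summary of contributions.** We analyze the discrete algorithm, including the gradient through the normalization, from any full-rank initialization and with no assumption on the trajectory. The model and its moment parameter $\chi$ are defined in Sec. 2.

- Under SN, fewer than $400\chi^3$ normalized singular values survive, whatever the size of the layer (Theorem 1).
- With any strictly concave $g$ and $d\ge Cm\log m$, the condition number is bounded in probability (Theorem 2).
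- For spherical data, SN collapses to rank one with explicit exponents. If $d\ge Cm\log m$, a cubic PC-layer makes the condition number converge to $1$ (Theorem 3).
- If the weights are rescaled after each step, the first two conclusions hold against any adaptive generator that stays sufficiently close to the optimum. The collapse is then exponentially fast (Theorem 4).

### 1.1 RELATED WORK

The closest works are Fang et al. (2021) and its extension to language models by Wang et al. (2026). Both prove geometric convergence for deep linear networks as long as the singular values stay in a fixed range. Our results concern whether they stay there. Spectral degeneration in GANs was studied empirically by Liu et al. (2019) and Brock et al. (2019), and Lin et al. (2021) analyze how SN controls gradient sizes. We know of no earlier proof that SN training collapses or that a PC-layer prevents it. Quadratic discriminators are a standard model in GAN theory (Feizi et al., 2020; Lei et al., 2020).

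In a broader context, gradient noise is known to reduce rank in networks without normalization (Chen et al., 2023; Varre et al., 2024). Varre et al. use the decay of a determinant, an idea that we also use. Separation of singular values is classical for independent random matrix products (Furstenberg, 1963), and equally spaced exponents appear in isotropic models (Newman, 1986; Norris et al., 1986). These results do not apply directly here, because the factors in our product depend on the current singular vectors and values. Indeed, Theorem 2 shows that this dependence can reverse the conclusion. We also borrow the norm-growth argument for scale-invariant weights (Arora et al., 2019) and Perron eigenvectors of positive maps (Evans & Høegh-Krohn, 1978).

### 1.2 NOTATION AND DEFINITION

Throughout, $2\le m<d$. A matrix $W\in\mathbb R^{m\times d}$ has singular values $\sigma_1\ge\dots\ge\sigma_m$ and condition number $\kappa(W)=\sigma_1/\sigma_m$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

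Let $g(s)=s\,p(s^2)$, where $p$ is a polynomial and $g(1)=1$. The PC-layer is
$$\mathrm{PC}(W)=p(\bar W\bar W^T)\bar W,\qquad \bar W=W/\sigma_1 .$$
Its singular values are $|g(\sigma_i/\sigma_1)|$. SN is the case $g(s)=s$. We set
$$r(y)=p(y)^2,\qquad h(y)=y\,r(y),\qquad \Lambda=\max_{[0,1]}|h'|.$$
The divided difference $(h(y)-h(y'))/(y-y')$ is denoted $h[y,y']$, with $h[y,y]=h'(y)$.

## 2 WHY DOES THE SPECTRUM COLLAPSE?

Consider the discriminator $D_W(x)=\|\mathrm{PC}(W)x\|^2$. The input $x$ may be a sample or its image under a frozen feature map. At each step we draw $n$ fresh real samples $x_i$ and, independently, $n$ generated samples $x_i'$. We then update
$$W_{t+1}=W_t+\eta\,\nabla_W\frac1n\sum_{i=1}^n\big(D_W(x_i)-D_W(x_i')\big)\Big|_{W=W_t}.\tag{1}$$
This is the Wasserstein loss. It also gives the hinge-loss update when inputs are scaled so that $|D_W|<1$. The spectral norm is computed exactly and is differentiated. If $\sigma_1$ is repeated, the derivative uses any top singular pair, chosen before the batch is drawn.

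The batch enters only through $\Delta=\frac1n\sum_i(x_ix_i^T-x_i'x_i'^T)$.

**Assumption 1.** *The real and generated distributions are fixed, have bounded support, and have the same second-moment matrix, so that $\mathbb E\Delta=0$. For some $\alpha>0$ and $\chi\ge1$, every symmetric $A$ satisfies*
$$\mathbb E\langle\Delta,A\rangle^2\le2\chi\alpha\|A\|_F^2,\qquad\text{and}\qquad \mathbb E\langle\Delta,A\rangle^2\ge2\alpha\|A\|_F^2\ \text{ if }\operatorname{tr}A=0 .$$

The first part says that no quadratic form distinguishes the two distributions in expectation. The second part requires no symmetry. For example, suppose that the two distributions coincide.

- The uniform distribution on a centered sphere has $\chi=1$.
- Bounded i.i.d. coordinates with mean $0$, variance $1$ and fourth moment $m_4>1$ have $\chi=\max(2,m_4-1)/\min(2,m_4-1)$. For the uniform distribution on a cube, $\chi=2.5$.
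- Applying a linear map of condition number $L$ to the previous example multiplies $\chi$ by at most $L^4$.

The batch size affects only $\alpha$.

To describe one step, let $K=W^TW$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_i$. Put $y_i=\lambda_i/\lambda_1$, so that $y_i=0$ for $i>m$.

**Claim 2.1** *The update (1) equals $W^+=W(I+\varepsilon S)$ with $\varepsilon=2\eta/\lambda_1$. In the basis $(v_i)$,*
$$S=S^\circ-\rho\,v_1v_1^T,\qquad S^\circ_{ij}=h[y_i,y_j]\Delta_{ij},\qquad \rho=\sum_iy_ih'(y_i)\Delta_{ii}.\tag{2}$$
*Moreover, $\langle K,S\rangle=0$, and hence $\|W^+\|_F^2=\|W\|_F^2+\varepsilon^2\|WS\|_F^2$.*

See Appendix A for the proof. The matrix $S$ is uniformly bounded, and the claim gives $\varepsilon_t\le2\eta m/\|W_0\|_F^2$. **From now on, $W_0$ is any matrix of rank $m$, and the constant step $\eta>0$ is small enough that $\varepsilon_t\|S_t\|\le1/2$ always holds.** Every $W_t$ then has rank $m$.

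**Theorem 1** *Suppose Assumption 1 holds and $g(s)=s$. For every integer $k$ with $400\chi^3\le k\le m$, almost surely*
$$\frac{\sigma_k(W_t)}{\sigma_1(W_t)}\le t^{-k/(8\chi d)}\qquad\text{for all sufficiently large }t .$$

See Appendix B for the proof. The bound on the number of surviving singular values does not grow with $m$ or $d$, and it applies to orthogonal initialization. If $m\ge450\chi^3$, the modified condition number of Fang et al., which averages the smallest tenth of the spectrum, also diverges. Theorem 3 shows that the order $k/d$ of the exponent cannot be improved.

## 3 PRECONDITIONING PREVENTS THE COLLAPSE

We first record the effect of a PC-layer on a fixed matrix in Sec. 3.1, and then its effect on training in Sec. 3.2. Sec. 3.3 gives exact results for spherical data. Sec. 3.4 discusses the shape of the layer.

### 3.1 PRELIMINARY: PRECONDITIONING A FIXED MATRIX

Call $g$ *admissible* if
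$$|g(s)|<g'(0)\,s\qquad\text{for all }0<s\le1 .$$
Every $g$ that is strictly concave on $[0,1]$ is admissible. So are the four fitted polynomials listed by Wang et al. (2026). SN gives equality, and thus lies on the boundary of the admissible class.

For admissible $g$, one singular value of $\mathrm{PC}(W)$ equals $1$ and another is at most $g'(0)/\kappa(W)$. Hence $\kappa(\mathrm{PC}(W))\ge\kappa(W)/g'(0)$. Applying the layer afterwards to the iterates of Theorem 1 would therefore not repair them.

### 3.2 PRECONDITIONING DURING TRAINING

**Theorem 2** *Suppose Assumption 1 holds and $g$ is admissible. There are $c,C>0$, depending only on $\chi$ and $g$, such that if $d\ge Cm\log m$, then*
$$\limsup_{t\to\infty}\ \mathbb P\big(\kappa(W_t)>L\big)\le(C/L)^{cd/m}\qquad\text{for every }L\ge C.\tag{3}$$

See Appendix C for the proof. The bound concerns the raw weights and does not depend on $\kappa(W_0)$. If $g$ is increasing and concave on $[0,1]$, then $\kappa(\mathrm{PC}(W))\le\kappa(W)$, so it holds for the preconditioned weights as well.

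The mechanism can be read from (2). For $i\le m<j$ we have $S_{ij}=r(y_i)\Delta_{ij}$. With isotropic noise, these entries increase $\lambda_i$ by a relative amount proportional to $(d-m)r(y_i)^2$. Under SN, $r\equiv1$ and this growth is neutral. For admissible $g$, a very small singular value grows $g'(0)^4>1$ times as fast as the largest. For anisotropic noise, the proof restores this picture by a change of metric.

### 3.3 EXACT BEHAVIOR FOR SPHERICAL DATA

**Theorem 3** *Suppose real and generated samples are uniform on the unit sphere of $\mathbb R^d$.*

*(a) If $g(s)=s$, then almost surely, for every $2\le j\le m$,*
$$\lim_{t\to\infty}\frac{\log\big(\sigma_j(W_t)/\sigma_1(W_t)\big)}{\log t}=-\frac{2j-1-1/d}{2(d-1)} .$$

*(b) If $g(s)=(3s-s^3)/2$ and $d\ge Cm\log m$ for an absolute constant $C$, then $\kappa(W_t)\to1$ almost surely.*

See Appendix D for the proof. The polynomial in (b) is the Newton–Schulz cubic, which is close to the fitted cubic $1.507s-0.507s^3$ of Wang et al. (2026). The algorithm never overwrites $W$ by $\mathrm{PC}(W)$. The orthogonalization is carried out entirely by zero-mean gradient noise passing through the layer.

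### 3.4 THE SHAPE OF THE LAYER

Some gap between $m$ and $d$ is necessary in Theorem 2.

**Claim 3.1** *Suppose Assumption 1 holds, $h'\ge c_0>0$ on $[0,1]$, and $\chi\Lambda^2(d-m)<c_0^2(m-1)$. Then $\kappa(W_t)\to\infty$ almost surely.*

See Appendix E for the proof. The admissible cubic $(5s-s^3)/4$ has $c_0=1/2$. For this polynomial, $d-m$ must therefore be at least proportional to $m$. We do not know whether the logarithm in Theorem 2 is needed.

## 4 TRAINING WITH A MOVING GENERATOR

In (1), the weight norm grows and the effective step $\varepsilon_t$ decays. We now rescale $W_t$ to spectral norm $1$ after every step. This leaves the discriminator unchanged and keeps the effective step constant. In this setting the generator need not be fixed or exact.

**Theorem 4** *Fix a data distribution and a reference generator satisfying Assumption 1, and a ball containing their supports. Run (1) with rescaling. At each step, let the generated distribution be any function of the past that is supported in this ball and lies within $1$-Wasserstein distance $\zeta\eta$ of the reference. If $\eta,\zeta>0$ are small enough, depending on $m,d,n,g$, the ball and the two fixed distributions, then the following hold.*

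*(a) For $g(s)=s$ and $400\chi^3\le k\le m$, almost surely $\sigma_k(W_t)/\sigma_1(W_t)\le e^{-k\alpha\eta^2t}$ for all large $t$.*

*(b) For admissible $g$ and $d\ge Cm\log m$, the bound (3) holds, with $c,C$ depending only on $\chi$ and $g$.*

See Appendix E for the proof. Thus, in this model with $m\ge400\chi^3$, no rule for training the generator can keep it this accurate while an SN discriminator stays well-conditioned.

## 5 CONCLUSION

For a one-layer quadratic discriminator facing an accurate generator, we proved that sampling noise collapses the spectrum under SN. When $d\gtrsim m\log m$, any admissible PC-layer prevents the collapse. A layer that improves a fixed matrix only by a constant factor can thus turn a diverging condition number into a bounded one, or, for spherical data, into one that tends to $1$.

The proofs do not cover jointly trained deep discriminators or Adam. They do not show that the generator converges, or that collapse lowers sample quality. The constants are not optimized for practical layer sizes.

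## REFERENCES

- S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.
- A. Brock, J. Donahue, K. Simonyan. Large scale GAN training for high fidelity natural image synthesis. ICLR, 2019.
- F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
- D. Evans, R. Høegh-Krohn. Spectral properties of positive maps on C\*-algebras. J. London Math. Soc., 1978.
- T. Fang, A. Schwing, R. Sun. Precondition layer and its use for GANs. Preprint, 2021.
- S. Feizi, F. Farnia, T. Ginart, D. Tse. Understanding GANs in the LQG setting. IEEE J. Sel. Areas Inf. Theory, 2020.
- H. Furstenberg. Noncommuting random products. Trans. AMS, 1963.
- Q. Lei, J. Lee, A. Dimakis, C. Daskalakis. SGD learns one-layer networks in WGANs. ICML, 2020.
- Z. Lin, V. Sekar, G. Fanti. Why spectral normalization stabilizes GANs: Analysis and improvements. NeurIPS, 2021.
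- K. Liu, W. Tang, F. Zhou, G. Qiu. Spectral regularization for combating mode collapse in GANs. ICCV, 2019.
- T. Miyato, T. Kataoka, M. Koyama, Y. Yoshida. Spectral normalization for generative adversarial networks. ICLR, 2018.
- C. Newman. The distribution of Lyapunov exponents: Exact results for random matrices. Comm. Math. Phys., 1986.
- J. Norris, L. Rogers, D. Williams. Brownian motions of ellipsoids. Trans. AMS, 1986.
- H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- A. Varre, M. Sagitova, N. Flammarion. SGD vs GD: Rank deficiency in linear networks. NeurIPS, 2024.
- S. Wang, T. Fang, H. Zhang, Y. Zhang, K. Zhao, A. Schwing, R. Sun. PC layer: Polynomial weight preconditioning for improving LLM pre-training. arXiv:2606.06470, 2026.

## APPENDIX A: COMMON TOOLS

Replacing $(\Delta,\eta)$ by $(\Delta/\sqrt\alpha,\eta\sqrt\alpha)$, we assume $\alpha=1$. In one-step estimates, $\mathbb E$ is conditional on the past, and a superscript $+$ denotes the next iterate.

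Constants $c,C$ depend only on $\chi$ and $g$, and may change from line to line. Constants in $O(\cdot)$ may also depend on the dimensions and the bound on $\Delta$. In one-step estimates they do not depend on $W$, $t$ or $\eta$.

### A.1 PROOF OF CLAIM 2.1

The batch objective is $\langle\Delta,h(K/\lambda_1)\rangle$. In an eigenbasis, the derivative of the matrix polynomial $h$ multiplies entry $(i,j)$ by $h[y_i,y_j]$, as one checks on monomials. Also $\mathrm d\lambda_1=\langle v_1v_1^T,\mathrm dK\rangle$. The differential of the objective is therefore
$$\lambda_1^{-1}\big\langle S^\circ,\ \mathrm dK-(K/\lambda_1)\,\mathrm d\lambda_1\big\rangle=\lambda_1^{-1}\langle S,\mathrm dK\rangle=2\lambda_1^{-1}\langle WS,\mathrm dW\rangle .$$
Finally, $\langle K,S\rangle=\lambda_1\rho-\lambda_1\rho=0$. ∎

Let $F=\|W\|_F^2$ and $\mathrm{sr}=F/\lambda_1\in[1,m]$. By Assumption 1, in any orthonormal basis, $1\le\mathbb E\Delta_{ij}^2\le\chi$ for $i\ne j$, and $\mathbb E\Delta_{ii}^2\le2\chi$. Note that $S_{11}=-\sum_{i\ge2}y_ih'(y_i)\Delta_{ii}$. For every matrix $A$, symmetric or not, we obtain
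$$\mathbb E\langle S^\circ,A\rangle^2\le2\chi\Lambda^2\|A\|_F^2,\qquad \max(\mathbb E\rho^2,\ \mathbb ES_{11}^2)\le2\chi\Lambda^2\,\mathrm{sr}.\tag{4}$$

### A.2 THE EFFECTIVE STEP

Define $\tau_t=\sum_{s<t}\varepsilon_s^2$.

**Lemma A.1** *Almost surely, $\log\lambda_1(t)=\frac12\log t+O(1)$, and for all large $t$,*
$$\frac{a_-}{t}\le\varepsilon_t^2\le\frac{a_+}{t},\qquad \tau_t\ge\frac{(1-o(1))\log t}{2\chi\Lambda^2(d+3)},$$
*where $a_-=1/(4m^2\chi\Lambda^2(d+3))$ and $a_+=m^2/(d-m)$.*

*Proof.* We have $\|WS\|_F^2=\sum_{i,j}\lambda_iS_{ij}^2$, and $S_{1j}=\Delta_{1j}$ for $j>m$. Together with (4), this gives
$$(d-m)\lambda_1\le\mathbb E\|WS\|_F^2\le\chi\Lambda^2(d+3)F.\tag{5}$$
By Claim 2.1,
$$(F^+)^2-F^2=8\eta^2F\|WS\|_F^2/\lambda_1^2+\varepsilon^4\|WS\|_F^4 .$$
The first term is bounded, and its conditional mean lies in
$$\big[\,8\eta^2(d-m),\ \ 8\eta^2m^2\chi\Lambda^2(d+3)\,\big].$$
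The second term is nonnegative and $O(\eta^4/F^2)$. The strong law for bounded martingale differences shows first that $F_t\to\infty$, and then that all limit points of $F_t^2/t$ lie in this interval. The claims on $\lambda_1$ and $\varepsilon_t$ follow from $F/m\le\lambda_1\le F$.

Finally, sum the inequality $\log F^+-\log F\le\varepsilon^2\|WS\|_F^2/F$ and apply (5). The martingale part converges because $\sum\varepsilon_t^4<\infty$. This gives the bound on $\tau_t$. ∎

We repeatedly use the following consequence. If an adapted sequence $\Phi_t$ has increments $O(\varepsilon_t)$ and conditional mean increments $\varepsilon_t^2L_t+O(\varepsilon_t^3)$, then almost surely
$$\Phi_t=\sum_{s<t}\varepsilon_s^2L_s+o(\tau_t).\tag{6}$$
Indeed, $\tau_t\to\infty$ and $\sum\varepsilon_t^2/\tau_{t+1}^2<\infty$. Martingale convergence and Kronecker's lemma then show that the martingale part is $o(\tau_t)$. We call $L_t$ the *drift* of $\Phi$.

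### A.3 A METRIC IN WHICH THE NOISE IS NEUTRAL

Set $\gamma=2\chi$.

**Lemma A.2** *If $d\ge6\chi+1$, there are a matrix $Q$ with $I\preceq Q\preceq\gamma I$ and a number $\theta\in[d-1,\chi(d+1)]$ such that $\mathbb E[\Delta Q\Delta]=\theta Q$.*

*Proof.* For a unit vector $a$, let $C_a=\mathbb E[\Delta aa^T\Delta]$. Assumption 1 gives $C_a\preceq\chi(I+aa^T)$, and $b^TC_ab\ge\|b\|^2$ for $b\perp a$. Thus $C_a$ has at least $d-1$ eigenvalues that are at least $1$. So $C_a\succeq I-ww^T$ for some unit vector $w$. Taking traces gives
$$(d-1)I\preceq\mathbb E\Delta^2\preceq\chi(d+1)I .$$

By Brouwer's theorem, the map $Q\mapsto\mathbb E[\Delta Q\Delta]/\operatorname{tr}(Q\,\mathbb E\Delta^2)$ has a fixed point among positive semidefinite matrices of trace one. Its eigenvalue $\theta=\operatorname{tr}(Q\,\mathbb E\Delta^2)$ lies in the stated range. For every unit $a$,
$$1-\|Q\|\le\operatorname{tr}(QC_a)=\theta\,a^TQa\le\chi(1+\|Q\|).$$
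Hence $\|Q\|\le2\chi/(d-1)\le1/3$. The same inequalities now give $\kappa(Q)\le2\chi$. Rescaling $Q$ completes the proof. ∎

Given this $Q$, or $Q=I$, write the singular value decomposition
$$Z=WQ^{1/2}=\sum_{i\le m}\sqrt{\mu_i}\,\xi_iz_i^T,\qquad \mu_1\ge\dots\ge\mu_m .$$
Then $\lambda_i\le\mu_i\le\gamma\lambda_i$. We have $Z^+=Z(I+\varepsilon H)$, where
$$H=H^\circ-\rho J,\qquad H^\circ=Q^{-1/2}S^\circ Q^{1/2},\qquad J=Q^{-1/2}v_1v_1^TQ^{1/2}.$$
The matrix $J$ has rank one, and
$$\|J\|_F^2\le\gamma,\qquad\mathbb E\langle H^\circ,A\rangle^2\le2\chi\Lambda^2\gamma\|A\|_F^2.\tag{7}$$

Let $Y=ZZ^T$. In the basis $(\xi_i)$, $Y$ is diagonal and
$$Y^+=Y^{1/2}(I+N)Y^{1/2},\qquad N=\varepsilon G+\varepsilon^2G',\tag{8}$$
where $G_{ij}=z_i^T(H+H^T)z_j$ and $G'_{ij}=z_i^THH^Tz_j$. Here $\mathbb EG=0$. The eigenvalues of $I+N$ lie in $[1/(4\gamma),9\gamma/4]$. Expansions in $N$ are therefore uniform, however ill-conditioned $W$ is.

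### A.4 ELEMENTARY SYMMETRIC POLYNOMIALS

Let $e_k=\sum_{|\mathcal I|=k}\prod_{i\in\mathcal I}\mu_i$. Draw a $k$-subset $\mathcal I$ of $\{1,\dots,m\}$, independently of $\Delta$, with probability $\prod_{i\in\mathcal I}\mu_i/e_k$. Put $\omega_i=\mathbb P(i\in\mathcal I)$. Then
$$\omega_i\le\omega_1,\qquad \mu_1/e_1\le\omega_1\le k\mu_1/e_1.\tag{9}$$
The first bound follows by exchanging $i$ and $1$. For the upper bound on $\omega_1$, note that $\omega_i/\mu_i\ge\omega_1/\mu_1$ and $\sum_i\omega_i=k$. For the lower bound, let primes denote omission of $\mu_1$. Then $\omega_1=\mu_1e'_{k-1}/(\mu_1e'_{k-1}+e'_k)$ and $e'_k\le e'_1e'_{k-1}$.

Since $e_k$ is the sum of the principal $k\times k$ minors of $Y$, (8) gives $e_k^+/e_k=\mathbb E_{\mathcal I}\det(I+N_{\mathcal I})$. Here the subscript denotes a principal submatrix. Expanding,
$$\frac{e_k^+}{e_k}=1+\varepsilon\,\mathbb E_{\mathcal I}\operatorname{tr}G_{\mathcal I}+\varepsilon^2\,\mathbb E_{\mathcal I}\Big[\operatorname{tr}G'_{\mathcal I}+\tfrac12(\operatorname{tr}G_{\mathcal I})^2-\tfrac12\|G_{\mathcal I}\|_F^2\Big]+O(\varepsilon^3).\tag{10}$$

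## APPENDIX B: PROOF OF THEOREM 1

Here $S^\circ=\Delta$ and $\Lambda=1$. Since $d>k\ge400\chi^3$, Lemma A.2 applies, and $\mathbb E[H^\circ H^{\circ T}]=\theta I$. We show that $\Phi_k=\log(e_k/e_1^k)$ has negative drift.

**Step 1: upper bound for $\log e_k$.** In this step, $\mathbb E$ also averages over $\mathcal I$. Let $P_{\mathcal I}=\sum_{i\in\mathcal I}z_iz_i^T$. By (4), (7), (9) and $\mu_1/e_1\le\gamma/\mathrm{sr}$,
$$X:=\mathbb E\big[\rho^2\|P_{\mathcal I}J\|_F^2\big]\le2\chi\,\mathrm{sr}\cdot\omega_1\gamma\le2\chi\gamma^2k .$$
We bound the three second-order terms in (10).

First, $\operatorname{tr}G'_{\mathcal I}=\|P_{\mathcal I}H^\circ\|_F^2-2\rho\langle H^\circ,P_{\mathcal I}J\rangle+\rho^2\|P_{\mathcal I}J\|_F^2$. By Cauchy–Schwarz and (7),
$$\mathbb E\operatorname{tr}G'_{\mathcal I}\le k\theta+2\sqrt{2\chi\gamma X}+X\le k\theta+2\chi\gamma+2X .$$

Second, $|\operatorname{tr}(P_{\mathcal I}J)|\le\|P_{\mathcal I}J\|_F$ because $J$ has rank one. Hence
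$$\tfrac12\mathbb E(\operatorname{tr}G_{\mathcal I})^2\le4\,\mathbb E\langle H^\circ,P_{\mathcal I}\rangle^2+4X\le8\chi\gamma k+4X .$$

Third, let $G^\circ$ be $G$ with $H^\circ$ in place of $H$. For $i\ne j$ and $U=z_iz_j^T+z_jz_i^T$, we have
$$G^\circ_{ij}=\langle\Delta,\tilde U\rangle,\qquad\tilde U=\tfrac12\big(Q^{-1/2}UQ^{1/2}+Q^{1/2}UQ^{-1/2}\big).$$
The matrix $\tilde U$ is symmetric and traceless. In an eigenbasis of $Q$, each entry of $\tilde U$ is the corresponding entry of $U$ times a factor of the form $(x+1/x)/2\ge1$. Thus $\|\tilde U\|_F^2\ge2$, and $\mathbb E(G^\circ_{ij})^2\ge4$. Using $\|A-B\|_F^2\ge\frac12\|A\|_F^2-\|B\|_F^2$ and $\|P_{\mathcal I}(J+J^T)P_{\mathcal I}\|_F\le2\|P_{\mathcal I}J\|_F$, we get
$$\tfrac12\mathbb E\|G_{\mathcal I}\|_F^2\ge k(k-1)-2X .$$

Since $\log x\le x-1$, these three bounds show that the drift of $\log e_k$ is at most
$$k\theta-k(k-1)+26\chi\gamma^2k .$$

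**Step 2: lower bound for $\log e_1$.** Let $\Pi=Z^TZ/e_1$. Then
$$e_1^+/e_1=1+2\varepsilon\langle\Pi,H\rangle+\varepsilon^2\operatorname{tr}(H^T\Pi H),$$
so the drift of $\log e_1$ is $\mathbb E\operatorname{tr}(H^T\Pi H)-2\mathbb E\langle\Pi,H\rangle^2$.

We have $\|\Pi\|_F\le1$ and $\|\Pi\|^2\le\|\Pi\|\le\gamma/\mathrm{sr}$. Hence $\mathbb E\rho^2\,\|\Pi J\|_F^2\le2\chi\gamma^2$. As in Step 1,
$$\mathbb E\operatorname{tr}(H^T\Pi H)\ge\theta-2\mathbb E\big[\rho\langle H^\circ,\Pi J\rangle\big]\ge\theta-4\chi\gamma^2,$$
$$2\mathbb E\langle\Pi,H\rangle^2\le4(2\chi\gamma+2\chi\gamma^2)\le16\chi\gamma^2 .$$
The drift of $\log e_1$ is thus at least $\theta-20\chi\gamma^2$.

**Step 3: conclusion.** The terms containing $\theta$, which are of order $d$, cancel. Since $46\chi\gamma^2=184\chi^3$ and $k\ge400\chi^3$,
$$\mathbb E\Phi_k^+-\Phi_k\le-k(k-1-184\chi^3)\varepsilon^2+O(\varepsilon^3)\le-0.53k^2\varepsilon^2+O(\varepsilon^3).\tag{11}$$
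Also $e_k/e_1^k\ge(\lambda_k/(m\gamma\lambda_1))^k$. By (6),
$$\log(\sigma_k/\sigma_1)\le-(0.265k-o(1))\,\tau_t .$$
Lemma A.1 finishes the proof, because $0.265/(2(d+3))>1/(8d)$ for $d>400$. ∎

## APPENDIX C: PROOF OF THEOREM 2

### C.1 A POTENTIAL FOR THE CONDITION NUMBER

Let $R_{ij}=\mu_i/\mu_j$ and $R=\mu_1/\mu_m$. For an even $q\ge4$ with $2^q\ge2m^2$, define
$$\Psi=\sum_{i,j\le m}(R_{ij}-1)^q,\qquad\text{so that}\qquad(R-1)^q\le\Psi\le m^2(R-1)^q .$$

**Lemma C.1** *Let $\nu_i=\mathbb EG'_{ii}$, and suppose $\sum_j\mathbb EG_{ij}^2\le\beta$ for all $i$. Then*
$$\mathbb E\Psi^+\le\Psi+\varepsilon^2\big(M+12q^2\beta R^2\Psi^{1-2/q}\big)+O(\varepsilon^3)(1+\Psi),$$
*where $M=q\sum_{i,j}(R_{ij}-1)^{q-1}R_{ij}(\nu_i-\nu_j)$. The implicit constant may depend on $q$.*

*Proof.* Put $f(x)=(x-1)^q$ and $T=Y\otimes Y^{-1}$, so that $\Psi=\operatorname{tr}f(T)$. By (8), $T^+=T+E$, where
$$E=T^{1/2}\big[(I+N)\otimes(I+N)^{-1}-I\big]T^{1/2}.$$
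The bracket equals $\varepsilon B_1+\varepsilon^2B_2+O(\varepsilon^3)$, with
$$B_1=G\otimes I-I\otimes G,\qquad B_2=G'\otimes I-I\otimes G'+I\otimes G^2-G\otimes G .$$
The matrix $B_1$ has mean zero, and each of its rows has expected squared norm at most $4\beta$. The diagonal entry of $\mathbb EB_2$ indexed by $(i,j)$ is within $2\beta$ of $\nu_i-\nu_j$.

Since $T$ is diagonal, $\|T\|=R$ and $\|E\|=O(\varepsilon R)$, we have
$$\operatorname{tr}f(T+E)=\Psi+\sum_uf'(T_u)E_{uu}+\tfrac12\sum_{u,u'}f'[T_u,T_{u'}]E_{uu'}^2+O(\varepsilon^3R^q).$$
Convexity of $f''\ge0$ gives $0\le f'[a,b]\le(f''(a)+f''(b))/2$. Also $|R_{ij}-1|\le R$. The coefficient of $\varepsilon^2$ in the expectation is therefore at most
$$M+(2q+2q^2)\beta R^2\sum_{i,j}(R_{ij}-1)^{q-2}.$$
By Hölder's inequality, the sum is at most $m^{4/q}\Psi^{1-2/q}\le4\Psi^{1-2/q}$. Finally, $R^q\le2^q(1+\Psi)$. ∎

### C.2 GROWTH RATES

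We may assume $d\ge6\chi+1$, and we take $Q$ from Lemma A.2. By (4) and (7), Lemma C.1 applies with $\beta=Cm$. Define
$$\Gamma=r(WW^T/\lambda_1),\qquad\varphi_i=\xi_i^T\Gamma Y\Gamma\xi_i/\mu_i .$$

**Lemma C.2** *We have $0\le\varphi_i\le C$ and $|\nu_i-\theta\varphi_i|\le C\sqrt{md}$.*

*Proof.* Let $P$ be the projector onto the row space of $W$. Since $S_{ij}=r(y_i)\Delta_{ij}$ for $i\le m<j$,
$$WS=\Gamma W\Delta+(WS-\Gamma W\Delta)P.\tag{12}$$
By definition, $\mu_i\nu_i=\mathbb E\|\xi_i^TWSQ^{1/2}\|^2$. For the first term in (12), Lemma A.2 gives
$$\mathbb E\|\xi_i^T\Gamma W\Delta Q^{1/2}\|^2=\theta\mu_i\varphi_i .$$

Next, $\|\xi_i^TW\|^2\le\mu_i$. Since $\Gamma W=W\,r(K/\lambda_1)$ and $0\le r\le\Lambda$ on $[0,1]$, also $\|\xi_i^T\Gamma W\|^2\le\Lambda^2\mu_i$. This proves $\varphi_i\le\gamma\Lambda^2$.

Because $P$ has rank $m$, (4) and Assumption 1 give, for every vector $a$,
$$\mathbb E\|a^TSP\|^2+\mathbb E\|a^T\Delta P\|^2\le Cm\|a\|^2 .$$
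The triangle inequality in $L^2$, applied to (12), now yields $|\sqrt{\nu_i}-\sqrt{\theta\varphi_i}|\le C\sqrt m$. The lemma follows since $\theta\le Cd$. ∎

**Lemma C.3** *There are $\delta\in(0,1/2]$ and $R_0\ge3$, depending only on $\chi$ and $g$, such that $R\ge R_0$ and $R_{ij}\ge(1-\delta)R$ imply $\varphi_i-\varphi_j\le-\delta$.*

*Proof.* The hypothesis implies $\mu_i\ge(1-\delta)\mu_1$ and $\mu_j\le\mu_m/(1-\delta)$. Since $\mu_mI\preceq Y\preceq\mu_1I$,
$$\varphi_i\le\|\Gamma\xi_i\|^2/(1-\delta),\qquad\varphi_j\ge(1-\delta)\|\Gamma\xi_j\|^2 .$$
For a unit vector $\xi$, the quantity $\|\Gamma\xi\|^2$ is the integral of $r^2$ against the spectral measure of $WW^T/\lambda_1$ at $\xi$. This is a probability measure on $[0,1]$ with mean $\|W^T\xi\|^2/\lambda_1$.

For $\xi_i$, the mean is at least $\mu_i/(\gamma\lambda_1)\ge1/(2\gamma)$. The measure therefore gives mass at least $1/(4\gamma)$ to $[1/(4\gamma),1]$. Admissibility means that $0\le r<r(0)$ on $(0,1]$. Hence $\|\Gamma\xi_i\|^2\le r(0)^2-c$.

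For $\xi_j$, the mean is at most $\mu_j/\lambda_1\le2\gamma/R$. Since $r^2$ is Lipschitz on $[0,1]$, we get $\|\Gamma\xi_j\|^2\ge r(0)^2-C/R$.

These two constants do not depend on $\delta\le1/2$. Taking $\delta$ small and $R_0$ large proves the lemma. ∎

### C.3 COMPLETING THE PROOF

Let $q$ be the largest even integer not exceeding $c_1d/m$, where the small constant $c_1$ is chosen below. Once $c_1$ is fixed, the hypothesis $d\ge Cm\log m$ lets us make both $d/m$ and $q/\log m$ as large as needed.

**The case $R\ge R_0$.** Call a pair $(i,j)$ *extreme* if $R_{ij}\ge(1-\delta)R$. For an extreme pair, $R_{ij}>1$, and Lemmas C.2 and C.3 give $\nu_i-\nu_j\le-\delta d/2$. Its contribution to $M$ is thus at most $-\frac12\delta qd\,(R_{ij}-1)^q$.

Every other pair satisfies $|R_{ij}-1|\le(1-\delta)(R-1)$ and $|\nu_i-\nu_j|\le Cd$. Together, these pairs contribute at most $m^2(1-\delta)^q\Psi$ to $\Psi$, and at most $Cqd\,m^2(1-\delta)^{q-1}\Psi$ to $M$. When $q/\log m$ is large enough, it follows that $M\le-\frac14\delta qd\,\Psi$.

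Since $\Psi^{2/q}\ge(R-1)^2$ and $R\ge3$, the other term in Lemma C.1 is at most $Cq^2m\Psi\le Cc_1qd\,\Psi$. We choose $c_1$ so that this is at most $\frac18\delta qd\,\Psi$.

**The case $R<R_0$.** Here $\Psi\le m^2R_0^q\le C^q$, and both terms in Lemma C.1 are at most $qd\,C^q$.

Combining the two cases, for all sufficiently small $\varepsilon$,
$$\mathbb E\Psi^+\le\Psi+\varepsilon^2qd\,(C^q-c\Psi).\tag{13}$$

**The tail bound.** Fix a large $t_0$. Let $\mathcal E_t$ be the event that $a_-/s\le\varepsilon_s^2\le a_+/s$ for all $t_0\le s\le t$. It is determined by the past at time $t$. Let $u_t$ be the unconditional expectation of $\Psi_t\mathbf 1_{\mathcal E_t}$. This is finite, since one step multiplies $\kappa$ by at most $3$. By (13),
$$u_{t+1}\le\Big(1-\frac{cqd\,a_-}{t}\Big)u_t+\frac{qd\,C^qa_+}{t}.$$
Since $\sum1/t=\infty$, we obtain $\limsup_tu_t\le C^qa_+/(ca_-)$. Now $a_+/a_-\le Cm^4\le C4^q$, so $\limsup_tu_t\le C^q$ after enlarging $C$.

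If $\kappa(W_t)>L$ and $L^2\ge2\gamma$, then $R-1\ge L^2/(2\gamma)$. By Markov's inequality,
$$\limsup_t\mathbb P(\kappa(W_t)>L)\le(C/L)^{2q}+1-\mathbb P\Big(\bigcap_{t\ge t_0}\mathcal E_t\Big).$$
By Lemma A.1, the last probability tends to $1$ as $t_0\to\infty$. Since $2q\ge c_1d/m$, this proves (3). ∎

## APPENDIX D: PROOF OF THEOREM 3

For $x$ uniform on the unit sphere and symmetric $A$,
$$\operatorname{Var}(x^TAx)=\frac{2}{d(d+2)}\Big(\|A\|_F^2-\frac{(\operatorname{tr}A)^2}{d}\Big).$$
After normalizing $\alpha=1$, we therefore have $\mathbb E\Delta_{ij}^2=1$ for $i\ne j$ and $\mathbb E\Delta_{ii}^2=2-2/d$, in every orthonormal basis. We take $Q=I$, so that $\mu_i=\lambda_i$, $z_i=v_i$ and $G_{ij}=2S_{ij}$.

### D.1 PROOF OF PART (a)

Taking logarithms in (10) shows that the drift of $\log e_k$ is exactly
$$L_k=k(d-1)-2k(k-1)-\sum_i\omega_i\,\mathbb ES_{ii}^2+V_k,\qquad V_k=2\,\mathbb E\operatorname{Var}_{\mathcal I}\Big(\sum_{i\in\mathcal I}S_{ii}\Big).\tag{14}$$

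**Step 1: collapse to rank one.** Put $w_i=\lambda_i/e_1$. By Claim 2.1, $\sum_i\lambda_iS_{ii}=0$. Hence $L_1=d-1+\sum_iw_i\mathbb ES_{ii}^2$.

Squaring the same identity gives $\sum_{i<j}\lambda_i\lambda_jS_{ii}S_{jj}\le0$. With the weights $\omega_i$ for $k=2$, this implies $V_2\le2\sum_i\omega_i\mathbb ES_{ii}^2$. Therefore
$$L_2-2L_1\le-4+\sum_i(\omega_i-2w_i)\mathbb ES_{ii}^2=-4+(2w_1-\omega_1)\big(2-2/d-\mathbb ES_{11}^2\big).$$
By (9), $0\le2w_1-\omega_1\le1$, so $L_2-2L_1\le-2$. By (6), $e_2/e_1^2\to0$. Hence $y_2\to0$ almost surely.

**Step 2: the exponents.** It follows that $\mathbb ES_{11}^2\to0$ and $V_1\to0$. By (9), also $\omega_1\to1$ for every $k$. Equations (6) and (14) give
$$\log e_k(t)=b_k\tau_t+\ell_k(t)+o(\tau_t),\qquad b_k=k(d-1)-2k(k-1)-(k-1)(2-2/d),$$
where $\ell_1=0$ and $\ell_k(t)=\sum_{s<t}\varepsilon_s^2V_k(s)\ge0$ for $k\ge2$. Since $V_m=0$, also $\ell_m=0$.

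We claim that $\max_k\ell_k(t)$ is bounded. For $2\le k<m$, the set $\mathcal I$ differs from $\{1,\dots,k\}$ with probability $O(\lambda_{k+1}/\lambda_k)$. Also $e_k$ is within a factor $2^m$ of $\lambda_1\cdots\lambda_k$. Since $b_{k+1}+b_{k-1}-2b_k=-4$,
$$V_k=O\Big(\frac{e_{k+1}e_{k-1}}{e_k^2}\Big)\le\exp\big(-4\tau_t+o(\tau_t)+\ell_{k+1}+\ell_{k-1}-2\ell_k\big).$$
If $k$ attains the maximum at time $t+1$, then $\ell_k(t)$ is within $O(\varepsilon_t^2)$ of the maximum at time $t$. For large $t$, the maximum therefore increases by at most $\varepsilon_t^2e^{-3\tau_t}$. These increments are summable, which proves the claim.

Consequently, $\log\lambda_1=(d-1)\tau_t+o(\tau_t)$, and for $j\ge2$,
$$\log(\lambda_j/\lambda_1)=(b_j-b_{j-1}-b_1)\tau_t+o(\tau_t)=-(4j-2-2/d)\tau_t+o(\tau_t).$$
By Lemma A.1, the first relation gives $\tau_t\sim\log t/(2(d-1))$. Substituting this into the second proves (a). ∎

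### D.2 PROOF OF PART (b)

Here $r(y)=(3-y)^2/4$ and $h'(y)=\frac34(3-y)(1-y)$. Let $q$ be the smallest even integer with $q\ge4$ and $2^q\ge2m^2$.

All of $y_1,\dots,y_m$ lie in $[1/R,1]$, where $|h'|\le\frac94(R-1)/R$. By (2), Lemma C.1 therefore applies with $\beta=Cm(R-1)^2/R^2$. Moreover,
$$0\le\nu_i-(d-m)r(y_i)^2\le\beta .$$
Replacing each $\nu_i$ by $(d-m)r(y_i)^2$ changes $M$ by at most $4q\beta R^2\Psi^{1-2/q}$. Since $\beta R^2\Psi^{1-2/q}\le Cm\Psi$, the coefficient of $\varepsilon^2$ in Lemma C.1 is at most
$$q(d-m)\sum_{i,j}(R_{ij}-1)^{q-1}R_{ij}\big(r(y_i)^2-r(y_j)^2\big)+Cq^2m\Psi .$$

We have $(r^2)'\le-2$ on $[0,1]$, and $R_{ij}(y_i-y_j)=y_i(R_{ij}-1)$. The sum is thus at most $-2\sum_{i,j}y_i(R_{ij}-1)^q$.

If $y_i<1/3$, then $R>3$ and $R_{ij}<R/3$, so $|R_{ij}-1|\le(R-1)/2$. Such pairs contribute at most $m^22^{-q}\Psi\le\Psi/2$ to $\Psi$. The sum is therefore at most $-\Psi/3$. For $d\ge Cm\log m$ we conclude that
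$$\mathbb E\Psi^+\le\Psi-\tfrac16qd\,\varepsilon^2\Psi+O(\varepsilon^3)(1+\Psi).$$

We use the theorem of Robbins & Siegmund (1971). It states that if nonnegative adapted sequences satisfy $\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1+a_t)X_t+b_t-c_t$, then, almost surely on the event $\sum(a_t+b_t)<\infty$, the sequence $X_t$ converges and $\sum c_t<\infty$.

By Lemma A.1, $\sum\varepsilon_t^3<\infty$ almost surely. Hence $\Psi_t$ converges and $\sum\varepsilon_t^2\Psi_t<\infty$. Since $\sum\varepsilon_t^2=\infty$, the limit is $0$. Thus $\kappa(W_t)^2=R\to1$. ∎

## APPENDIX E: PROOFS OF CLAIM 3.1 AND THEOREM 4

**Proof of Claim 3.1.** Take $Q=I$ in (8). The drift of $\log\det(WW^T)$ is
$$\mathbb E\Big[\operatorname{tr}G'-\tfrac12\|G\|_F^2\Big]=\sum_{i\le m<j}\mathbb ES_{ij}^2-\sum_{i,j\le m}\mathbb ES_{ij}^2\le\chi\Lambda^2m(d-m)-c_0^2m(m-1)<0 .$$
By (6), the determinant tends to $0$. By Lemma A.1, $\sigma_1\to\infty$. Hence $\kappa(W_t)\to\infty$. ∎

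**Proof of Theorem 4.** Define $Q$ from the reference generator. The potentials $\Phi_k$ and $\Psi$ are scale invariant, so rescaling does not change them. In the normalized units of Appendix A, the effective step is the constant $\varepsilon=2\eta\sqrt\alpha$.

Conditionally on the past, couple the actual batch with a reference batch so that the two matrices $\Delta$ are at expected distance $O(\zeta\varepsilon)$. By (8), $\Phi_k^+$ is Lipschitz in $\Delta$ with constant $O(\varepsilon)$. Likewise, $\Psi^+$ is Lipschitz in $\Delta$ with constant $O(\varepsilon)(1+\Psi)$. Thus (11) and (13) hold for the actual batch, with additional errors $O(\zeta\varepsilon^2)$ and $O(\zeta\varepsilon^2)(1+\Psi)$ respectively.

For small $\eta$ and $\zeta$, the conditional mean increment of $\Phi_k$ is then at most $-0.51k^2\varepsilon^2$. The strong law for bounded martingale differences gives
$$\log(\sigma_k/\sigma_1)\le-0.255k\varepsilon^2t+o(t)=-1.02\,k\alpha\eta^2t+o(t),$$
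which proves (a).

Similarly, (13) holds with $c$ halved and $C$ enlarged. Since $\varepsilon$ is constant, taking unconditional expectations gives $\limsup_t\mathbb E\Psi_t\le C^q$. Markov's inequality, applied as in Appendix C.3, proves (b). ∎
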